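\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\tth}{\widetilde\theta}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\arraystretch}{1.4}

\title{Adaptive Weights Community Detection:\\ A Short Proof of Strong Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Weights Community Detection (AWCD) decides whether two vertices belong together by comparing the edge densities inside and between their $k$-neighborhoods. Besold and Spokoiny obtained rates of strong consistency for three versions of this procedure on the stochastic block model. We give a short, self-contained proof of all these rates, for all $k\geq1$ at once. The layer-by-layer analysis of the sizes, the overlaps and the bias of the neighborhoods is replaced by one counting lemma that holds in every graph. The only probabilistic tool is Bernstein's inequality. The same argument gives an explicit test threshold and a better rate for the bias-corrected procedure: if $k\geq2$ and the two edge probabilities have a constant ratio, the required edge density drops from $n^{-(2k+1)/(2k+3)}$ to $n^{-(k+1)/(k+2)}$, up to logarithmic factors.
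\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Community Detection}
Community detection asks for the groups of similarly connected vertices in an observed network. The survey \cite{fortunato} describes many methods and their uses in the social and life sciences. One family of methods works with pairs of vertices: it looks at a neighborhood of each and decides from the edges between them whether the two vertices belong to the same group.

Such rules are easy to state. Their analysis is harder, because the same random edges select the neighborhoods and are then counted. The Sphere-comparison algorithm of Abbe and Sandon \cite{AS} deals with this by splitting the edge set at random, with one part for each task. The procedure studied here does not split the data, and it has to be right for every pair, including pairs whose neighborhoods overlap.

\subsection{Stochastic Block Model}
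We work with the symmetric form of the stochastic block model \cite{HLL}.

\begin{defn}
Let $K\geq2$ and $0\leq\rho<\theta\leq1$. The vertex set of $\mathrm{SBM}(n,K,\theta,\rho)$ is the disjoint union of communities $\cC_1^*,\dots,\cC_K^*$ with $n$ vertices each. Distinct vertices are joined independently, with probability $\theta$ if they share a community and with probability $\rho$ otherwise.
\end{defn}

We write $\cY$ for the adjacency matrix and $\sigma(i)$ for the community of $i$, and we put $W^*_{ij}=\one(\sigma(i)=\sigma(j))$. The number $K$ is fixed, while $\theta$ and $\rho$ may vary with $n$. A procedure with output $W$ is \emph{strongly consistent} if $\mathbb P(W=W^*)\to1$ as $n\to\infty$. For a constant ratio $\theta/\rho$, the smallest order of $\theta$ at which this is possible is $(\log n)/n$, see \cite{abbe}.

\subsection{AWCD revisited}
AWCD is due to Adamyan, Efimov and Spokoiny \cite{AES}. Besold and Spokoiny \cite{BS} added larger starting neighborhoods and bias corrections, and they gave the only consistency proof known to us.

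Let $\cC_i^r$ and $\cC_i^{\leq r}$ be the sets of vertices at graph distance exactly $r$ and at most $r$ from $i$. For vertex sets $A,B$ put $e(A,B)=\sum_{x\in A,\,y\in B}\cY_{xy}$. Given $k\geq1$, the three versions in \cite{BS} use the counts
\begin{align*}
\mathrm{AWCD}_k^\circ:\quad & S^\circ_{ij}=e(\cC_i^k,\cC_j^k),\\
\mathrm{AWCD}_k:\quad & S_{ij}=S^\circ_{ij}-\cY_{ij}\bigl(|\cC_i^k|+|\cC_j^k|-\one(k=1)\bigr),\\
\mathrm{AWCD}_k^+:\quad & S^+_{ij}=e\bigl(\cC_i^k\setminus\cC_j^{k-1},\ \cC_j^k\setminus\cC_i^{k-1}\bigr).
\end{align*}
In the first two versions, $N_{ij}=|\cC_i^k|(|\cC_j^k|-\one(i=j))$. In the third, $N_{ij}$ is the number of pairs $(x,y)$ with $x\neq y$ in the sum defining $S^+_{ij}$. Let $\tth_{ij}$ be the respective count divided by $N_{ij}$. Let $\tth_{i\lor j}$ be the average of $\tth_{ii},\tth_{ij},\tth_{jj}$ with weights proportional to $N_{ii},2N_{ij},N_{jj}$. For a threshold $\lambda$, the first step of the algorithm returns $W_{ij}=\one(T_{ij}\leq\lambda)$, where
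\[
T_{ij}=N_{ii}\,\cK(\tth_{ii},\tth_{i\lor j})+N_{jj}\,\cK(\tth_{jj},\tth_{i\lor j})+N_{ij}\,\cK(\tth_{ij},\tth_{i\lor j})
\]
and $\cK(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. As in \cite{BS}, all results concern this first step.

\begin{rmk}
For $k\geq2$, the display defining $\mathrm{AWCD}_k$ in \cite[Section 2.2]{BS} has $\one(i=j)$ in place of $\cY_{ij}$. This is a misprint. The factor $\cY_{ij}$ is the one used there for $k=1$ and in the proof for $k\geq2$.
\end{rmk}

The proof in \cite{BS} exposes a neighborhood layer by layer to find its size \cite[Lemma 3]{BS}. A second exposure argument bounds the overlap of two neighborhoods \cite[Lemma 4]{BS}. The bias is then estimated from above and from below, and an auxiliary accuracy parameter is chosen for each version. The case $k=1$ has its own proof. Exposure of this kind is the usual approach to neighborhoods in random graphs, compare \cite[Lemma 2.1]{BMP}.

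We count walks instead. The set of vertices that can be reached from $j$ in at most $k$ steps \emph{without visiting $u$} is independent of the edges at $u$. So $u$ has few neighbors in this set, and every other step out of $u$ leads away from $j$. Hence almost every walk of length $k$ from $i$ leads away from both $i$ and $j$ at each step. Such a walk contributes exactly one vertex to $\cC_i^k$ and exactly $\cY_{ij}$ to the bias $S^\circ_{ij}-S^+_{ij}$. This gives:
\begin{itemize}
\item one proof of \cite[Theorems 1 and 2]{BS}, with no exposure process and no separate overlap estimate;
\item an explicit threshold and an error probability of at most $6K^2/n$;
\item a larger consistency regime for $\mathrm{AWCD}_k$ when $k\geq2$.
\end{itemize}

Several ingredients come from earlier work. From \cite{BS} we keep the conditional use of Bernstein's inequality for the edges between two neighborhoods, and the quadratic bounds on $\cK$. The mean edge count is written as a matrix power as in \cite[Section 3.1]{AS}. Deleting a vertex to gain independence is the familiar leave-one-out device, used for block models in \cite{GMZZ}, for example. Path counts are used for community detection in \cite{massoulie} and are compared with graph distances in \cite{ABRS}.

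Section \ref{sec_results} states the rates of \cite{BS} and a single condition that contains them. Section \ref{sec_proofs} gives the proofs. Appendix \ref{sec_appendix} rewrites the rates in terms of the average degree.

\section{Results}\label{sec_results}
The numbers $k\geq 1$, $K\geq 2$ and $C>1$ are fixed, and the constants in $\cO(\cdot)$, $\lesssim$ and $\asymp$ depend only on them. Following \cite{BS}, a hypothesis $x\gg y$ or $y\ll x$ asks only that $x/y$ exceed a sufficiently large constant of this kind.

\subsection{Rates for direct neighborhoods}

\begin{thm}[{\cite[Theorem 1]{BS}}]\label{thm1}
Let $k=1$ and $\theta\leq\frac12$. With a suitable threshold, each version below is strongly consistent on $\mathrm{SBM}(n,K,\theta,\rho)$ under either condition in its row.
\[
\begin{array}{|l|l|l|}\hline
&\theta/\rho\equiv C&\theta/\rho\leq C\\\hline
\mathrm{AWCD}_1^\circ&\theta\gg n^{-\frac12}&\theta-\rho\gg\max\{n^{-\frac13}\theta^{\frac13},\ n^{-\frac16}\theta^{\frac56}(\log n)^{\frac16}\}\\
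\mathrm{AWCD}_1&\theta\gg n^{-\frac23}(\log n)^{\frac13}&\theta-\rho\gg\max\{n^{-\frac13}\theta^{\frac12}(\log n)^{\frac16},\ n^{-\frac16}\theta^{\frac56}(\log n)^{\frac16}\}\\\hline
\end{array}
\]
\end{thm}

\subsection{Rates for larger neighborhoods in sparse graphs}
The main theorem of \cite{BS} reaches densities $n^{-1+\tau}$ with arbitrarily small $\tau>0$ by taking $k$ large.

\begin{thm}[{\cite[Theorem 2]{BS}}]\label{thm2}
Let $k\geq2$. With a suitable threshold, each version below is strongly consistent on $\mathrm{SBM}(n,K,\theta,\rho)$ under either condition in its row.
\[
\begin{array}{|l|l|l|}\hline
&\theta/\rho\equiv C&\theta/\rho\leq C\\\hline
\mathrm{AWCD}_k^\circ&n^{-\frac k{k+1}}\ll\theta\ll n^{-\frac{k-1}k}&\theta-\rho\gg\max\{C_1,C_2^\circ\}\\
\mathrm{AWCD}_k&n^{-\frac{2k+1}{2k+3}}(\log n)^{\frac1{2k+3}}\ll\theta\ll n^{-\frac{k-1}k}&\theta-\rho\gg\max\{C_1,C_2\}\\
\mathrm{AWCD}_k^+&n^{-\frac{2k}{2k+1}}(\log n)^{\frac1{2k+1}}\ll\theta\ll n^{-\frac{k-1}k}&\theta-\rho\gg\max\{C_1,C_2^+\}\\\hline
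\end{array}
\]
Here
\begin{align*}
C_1&=\theta^{\frac{3k+1}{2k+1}}n^{\frac{k-1}{2k+1}}+\theta^{\frac{4k+1}{4k+2}}n^{-\frac1{4k+2}}(\log n)^{\frac1{4k+2}},&
C_2^\circ&=\theta^{\frac k{2k+1}}n^{-\frac k{2k+1}},\\
C_2&=\theta^{\frac{2k-1}{4k+2}}n^{-\frac12}(\log n)^{\frac1{4k+2}},&
C_2^+&=\theta^{\frac12}n^{-\frac k{2k+1}}(\log n)^{\frac1{4k+2}}.
\end{align*}
\end{thm}

\subsection{A common condition and an improved rate}
Put
\[
L=\log n,\qquad d=n\bigl(\theta+(K-1)\rho\bigr),\qquad \mu=\frac{d^{2k+1}}n,\qquad \gamma=\Bigl(\frac{n(\theta-\rho)}d\Bigr)^{2k+1}.
\]
Note that $n\theta\leq d\leq Kn\theta$ and $0<\gamma\leq1$. The degrees are close to $d$, the counts are of order $\mu$, and $\gamma$ is the relative size of the signal. The relative error will be of order
\[
\delta=\sqrt{\frac Ld}+\sqrt{\frac L\mu}+\one(k\geq2)\frac{d^k}n+\beta,
\qquad\text{where}\quad
\beta=\begin{cases}
n/d^{k+1}&\text{for }\mathrm{AWCD}_k^\circ,\\
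nL/d^{k+2}&\text{for }\mathrm{AWCD}_k,\\
0&\text{for }\mathrm{AWCD}_k^+.
\end{cases}
\]
Theorems \ref{thm1} and \ref{thm2} both follow from the next statement.

\begin{thm}\label{thm3}
There is a constant $c=c(k,K,C)>0$ such that the following holds for each of the three versions. If $n\geq3$, $\theta\leq\frac12$, $\theta/\rho\leq C$ and $\delta\leq c\gamma$, then the threshold $\lambda=\mu\gamma^2/100$ gives
\[
\mathbb P(W=W^*)\geq1-\frac{6K^2}n.
\]
\end{thm}

\begin{rmk}
Let $k\geq2$ and $\theta/\rho\equiv C$. Then $\gamma$ is constant, and $L/\mu\leq nL/d^{k+2}$ for $d\geq1$. By Theorem \ref{thm3}, $\mathrm{AWCD}_k$ is therefore strongly consistent whenever
\[
n^{-\frac{k+1}{k+2}}(\log n)^{\frac1{k+2}}\ll\theta\ll n^{-\frac{k-1}k}.
\]
This range is wider than the one in Theorem \ref{thm2}. For $k=2$, the lower exponent moves from $-5/7$ to $-3/4$. The gain arises because we match the bias with its correction walk by walk, so that the fluctuations of the degrees cancel.
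\end{rmk}

\section{Proofs}\label{sec_proofs}
Let $I$ be the identity matrix and $J$ the all-ones matrix of size $K$, and put $s=n(\theta-\rho)/d$. The matrix $Q=sI+(1-s)J/K$ is symmetric and stochastic, and distinct vertices $x,y$ are joined with probability $\frac dnQ_{\sigma(x)\sigma(y)}$. Since $J/K$ is a projection,
\begin{equation}\label{eq_power}
Q^{2k+1}=\gamma I+(1-\gamma)J/K.
\end{equation}

We use one outside result, Bernstein's inequality \cite[Theorem 2.8.4]{vershynin}. If $X$ is a finite sum of independent centered variables, each at most $M$ in absolute value, then for $t>0$
\[
\mathbb P(|X|\geq t)\leq2\exp\Bigl(-\frac{t^2/2}{\operatorname{Var}X+Mt/3}\Bigr).
\]

\begin{lem}\label{lem_edges}
Let $A,B$ be vertex sets that may depend on $\cY$. Assume that, for all fixed sets $A_0,B_0$, the event $\{A=A_0,B=B_0\}$ is independent of $(\cY_{xy})_{x\in A_0,\,y\in B_0}$. Then, with probability at least $1-2n^{-3}$,
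\[
\Bigl|e(A,B)-\frac dn\sum_{x\in A,\,y\in B,\,x\neq y}Q_{\sigma(x)\sigma(y)}\Bigr|\leq4\sqrt{\theta|A||B|L}+4L.
\]
\end{lem}

\begin{proof}
Condition on $(A,B)$ and put $m=\theta|A||B|$. Then $e(A,B)$ is a sum of independent Bernoulli variables with coefficients $1$ or $2$. It has the displayed mean and variance at most $2m$. The number $t=4\sqrt{mL}+4L$ satisfies $t(t-4L)\geq16mL$, so $t^2/2\geq3L(2m+2t/3)$. Now apply Bernstein's inequality with $M=2$.
\end{proof}

The next lemma is deterministic. A \emph{$k$-walk} is a sequence $v_0,\dots,v_k$ of vertices in which consecutive ones are adjacent; repetitions are allowed. Let $w_i$ be the number of $k$-walks from $i$, and let $w_i(U)$ be the number of those that end in $U$. For vertices $a,u$ put
\[
R(a,u)=\{v:\text{ some path of length at most $k$ from $a$ to $v$ does not visit }u\}.
\]
Thus $R(a,a)=\emptyset$, and for $u\neq a$ the set $R(a,u)$ is the ball of radius $k$ around $a$ after $u$ has been deleted.

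Fix two vertices $i,j$, possibly equal. Call a $k$-walk \emph{bad} if
\[
v_{r+1}\in R(i,v_r)\cup R(j,v_r)\quad\text{for some }0\leq r<k,
\]
and \emph{good} otherwise. For $k\geq2$, let $b$ be the number of bad $k$-walks that start in $\{i,j\}$. For $k=1$, put $b=0$.

\begin{lem}\label{lem_walks}
In every finite simple graph and for every vertex set $U$,
\begin{enumerate}
\item[(a)] $w_i(U)-b\leq|\cC_i^k\cap U|\leq w_i(U)$,
\item[(b)] $0\leq S^\circ_{ij}-S^+_{ij}\leq w_i+w_j$,
\item[(c)] $|S_{ij}-S^+_{ij}|\leq b$.
\end{enumerate}
\end{lem}

\begin{proof}
By definition, $S^\circ_{ij}-S^+_{ij}=|F|$ for
\[
F=\bigl\{(x,y)\in\cC_i^k\times\cC_j^k:\ \cY_{xy}=1,\text{ and }y\in\cC_i^{k-1}\text{ or }x\in\cC_j^{k-1}\bigr\}.
\]
If $k=1$, the last condition reads ``$y=i$ or $x=j$''. Then $|F|=\cY_{ij}(|\cC_i^1|+|\cC_j^1|-1)$ and $w_i(U)=|\cC_i^1\cap U|$, which gives all three claims. From now on let $k\geq2$.

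Take a good walk $v_0,\dots,v_k$ from $i$, and let $a\in\{i,j\}$. Suppose that $r\geq1$ and $\dist(a,v_r)\leq k$. As $v_r\notin R(a,v_{r-1})$, every shortest path from $a$ to $v_r$ visits $v_{r-1}$. Since $v_{r-1}$ is adjacent to $v_r$, it is the last vertex but one of that path. Repeating this argument shows:
\begin{equation}\label{eq_key}
\text{if }\dist(a,v_r)\leq k,\text{ then every shortest path from $a$ to $v_r$ ends with }v_0,\dots,v_r.
\end{equation}
For $a=i$, this says that $v_r\in\cC_i^r$ and that the walk is the only shortest path from $i$ to $v_k$. So the good walks from $i$ end in distinct vertices of $\cC_i^k$. Each vertex of $\cC_i^k$ is the end of some $k$-walk from $i$, and (a) follows.

If $i=j$, then $F=\emptyset$ and $\cY_{ij}=0$, so (b) and (c) hold. Let $i\neq j$. We always have $\dist(j,v_r)\leq\dist(j,i)+r$, and by \eqref{eq_key} equality holds whenever the left side is at most $k$. Hence
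\begin{equation}\label{eq_other}
\dist(j,v_k)>k,\qquad\text{and}\qquad v_{k-1}\in\cC_j^k\iff\cY_{ij}=1.
\end{equation}
The same statements hold with $i$ and $j$ exchanged.

Give each $k$-walk from $i$ the label $(v_k,v_{k-1})$, and each $k$-walk from $j$ the label $(v_{k-1},v_k)$. Every pair in $F$ is the label of some walk, which proves (b).

By \eqref{eq_other}, the label of a good walk lies in $F$ if and only if $\cY_{ij}=1$. Moreover, distinct good walks have distinct labels. For two walks with the same start, this holds because their ends differ. Otherwise, the first entry of the label is at distance more than $k$ from $j$ for the walk from $i$, and at distance $k-1$ from $j$ for the walk from $j$. So if $g$ is the number of good walks that start in $\{i,j\}$, then
\[
\cY_{ij}\,g\leq|F|\leq\cY_{ij}\,g+b.
\]
The argument for (a) gives $g\leq|\cC_i^k|+|\cC_j^k|\leq g+b$. Thus $|F|$ and $\cY_{ij}(|\cC_i^k|+|\cC_j^k|)$ lie in a common interval of length $b$. Their difference is $S_{ij}-S^+_{ij}$, and (c) follows.
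\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We take $c\leq1$. Then $\delta\leq1$, so $1\leq L\leq\min\{d,\mu\}$ and $1/d\leq L/d\leq\delta$. No implied constant below depends on $c$.

\medskip\noindent\emph{Step 1: one event.}
Put $A_{ij}=\cC_i^k\setminus\cC_j^{\leq k-1}$. For all vertices $u,i,j$ and all $\alpha\leq K$, Lemma \ref{lem_edges} applies to the pairs
\[
\text{(i)}\ \ (\{u\},\cC_\alpha^*),\qquad\text{(ii)}\ \ (\{u\},R(j,u)),\qquad\text{(iii)}\ \ (A_{ij},A_{ji}).
\]
Indeed, (i) is not random, and (ii) does not depend on the edges at $u$. For (iii), suppose that $A_{ij}=A_0$ and $A_{ji}=B_0$. Then all vertices of $A_0\cup B_0$ are at distance at least $k$ from both $i$ and $j$. Adding or deleting edges among such vertices changes no ball of radius at most $k$ around $i$ or $j$. So the event $\{A_{ij}=A_0,A_{ji}=B_0\}$ is a function of the remaining entries of $\cY$.

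There are at most $3K^2n^2$ pairs in this list. With probability at least $1-6K^2/n$, the bound of Lemma \ref{lem_edges} holds for all of them. We fix such a graph, and the rest of the proof is deterministic.

\medskip\noindent\emph{Step 2: counting walks.}
By (i), every vertex $u$ has $d\,(Q_{\sigma(u)\alpha}+\cO(\delta))$ neighbors in $\cC_\alpha^*$. Hence all degrees are $\cO(d)$, and $|\cC_j^{\leq r}|=\cO(d^r)$ for $r\leq k$. Applying the neighbor count $k$ times gives
\begin{equation}\label{eq_walks}
w_i(\cC_\alpha^*)=d^k\bigl((Q^k)_{\sigma(i)\alpha}+\cO(\delta)\bigr).
\end{equation}
Since $R(j,u)\subseteq\cC_j^{\leq k}$, (ii) shows that $u$ has $\cO(\theta d^k+L)$ neighbors in $R(j,u)$, for all $u$ and $j$. A bad walk thus has one step with $\cO(\theta d^k+L)$ choices and $k-1$ steps with $\cO(d)$ choices each. As $\theta\leq d/n$, we obtain for every pair $i,j$
\begin{equation}\label{eq_bad}
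b\lesssim d^k\Bigl(\frac{d^k}n+\frac Ld\Bigr)=\mu\Bigl(\frac1d+\frac{nL}{d^{k+2}}\Bigr).
\end{equation}
In particular $b=\cO(\delta d^k)$; for $k=1$ recall that $b=0$.

\medskip\noindent\emph{Step 3: the estimators.}
The sets $A_{ij}\subseteq\cC_i^k$ differ by $\cO(d^{k-1})=\cO(\delta d^k)$ vertices. By Lemma \ref{lem_walks}(a), the estimate \eqref{eq_walks} therefore holds for $|\cC_i^k\cap\cC_\alpha^*|$ and for $|A_{ij}\cap\cC_\alpha^*|$ as well. In each version $|A_{ij}|(|A_{ji}|-1)\leq N_{ij}\leq|\cC_i^k||\cC_j^k|$. The rows of $Q^k$ sum to one, so
\begin{equation}\label{eq_N}
N_{ij}=d^{2k}(1+\cO(\delta)).
\end{equation}
A vertex at distance less than $k-1$ from $j$ has no neighbor in $\cC_j^k$, and likewise for $i$. Hence $S^+_{ij}=e(A_{ij},A_{ji})$, and (iii) gives
\begin{align*}
S^+_{ij}&=\frac dn\sum_{\alpha,\alpha'}|A_{ij}\cap\cC_\alpha^*|\,Q_{\alpha\alpha'}\,|A_{ji}\cap\cC_{\alpha'}^*|+\cO\bigl(\theta d^k+\sqrt{\mu L}+L\bigr)\\
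&=\mu\bigl((Q^{2k+1})_{\sigma(i)\sigma(j)}+\cO(\delta)\bigr).
\end{align*}
Here the term $\theta d^k\leq\mu/d$ accounts for the pairs with $x=y$.

The counts of the other two versions satisfy the same estimate, each with its own $\delta$. For $\mathrm{AWCD}_k^\circ$, Lemma \ref{lem_walks}(b) gives $S^\circ_{ij}-S^+_{ij}=\cO(d^k)=\cO(\mu\beta)$. For $\mathrm{AWCD}_k$, Lemma \ref{lem_walks}(c) and \eqref{eq_bad} give $S_{ij}-S^+_{ij}=\cO(\mu\delta)$. We divide by \eqref{eq_N} and use \eqref{eq_power}. If $c$ is small, then in each version and for all $i,j$, including $i=j$,
\begin{equation}\label{eq_theta}
\tth_{ij}=\frac dn\Bigl(\frac{1-\gamma}K+\gamma W^*_{ij}+\cO(\delta)\Bigr).
\end{equation}

\medskip\noindent\emph{Step 4: the test.}
The main term of \eqref{eq_theta} lies in $[\rho,\theta]$ because $\gamma\leq s$. Also $\theta\leq d/n\leq KC\rho$. So for small $c$, all $N_{ij}$ lie in $[d^{2k}/2,\,2d^{2k}]$, and all $\tth_{ij}$ and their averages $\tth_{i\lor j}$ lie in $[\rho/2,\,3\theta/2]\subseteq(0,\frac34]$. By Taylor's formula, $\cK(x,y)=(x-y)^2/(2\xi(1-\xi))$ for some $\xi$ between $x$ and $y$. For $x,y\in[\rho/2,\,3\theta/2]$ this yields
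\[
\frac{(x-y)^2}{3\theta}\leq\cK(x,y)\leq\frac{4(x-y)^2}\rho.
\]

If $W^*_{ij}=1$, then $\tth_{ii}$, $\tth_{ij}$, $\tth_{jj}$ and their average differ by $\cO(\delta d/n)$. Hence
\[
T_{ij}\lesssim\frac{d^{2k}}{\rho}\Bigl(\frac{\delta d}n\Bigr)^2\lesssim\mu\delta^2\leq c^2\mu\gamma^2,
\]
and $T_{ij}\leq\lambda$ for small $c$.

If $W^*_{ij}=0$, then $\tth_{ii}-\tth_{ij}\geq\gamma d/(2n)$ for small $c$. One of these two estimates is at distance at least $\gamma d/(4n)$ from $\tth_{i\lor j}$. Hence
\[
T_{ij}\geq\frac{d^{2k}}2\cdot\frac1{3\theta}\Bigl(\frac{\gamma d}{4n}\Bigr)^2\geq\frac{\mu\gamma^2}{96}>\lambda.
\]
Thus $W=W^*$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
We check that $\delta\ll\gamma$ and $\theta\leq\frac12$. Put $\varepsilon=\sqrt{L/d}$ and $z=n/d^{k+1}$. By the substitutions in Appendix \ref{sec_appendix}, the conditions for $\theta/\rho\leq C$ say that $\varepsilon\ll\gamma$, that $d^k/n\ll\gamma$ if $k\geq2$, and that
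\begin{equation}\label{eq_cases}
\begin{cases}
z\ll\gamma&\text{for }\mathrm{AWCD}_k^\circ,\ k\geq1,\\
z\varepsilon\ll\gamma&\text{for }\mathrm{AWCD}_k,\ k\geq2,\\
\sqrt{L/\mu}\ll\gamma&\text{for }\mathrm{AWCD}_k^+\text{ and }\mathrm{AWCD}_1.
\end{cases}
\end{equation}
In particular $\varepsilon\leq1\leq d$, and $\theta\leq d^k/n\leq\frac12$ if $k\geq2$. In the first two cases, $\beta$ equals $z$ and $z\varepsilon^2$ respectively, so $\beta\ll\gamma$; moreover $L/\mu\leq(z\varepsilon)\varepsilon\ll\gamma^2$. In the third case $\beta$ equals $0$ or $L/\mu$. So $\delta\ll\gamma$ in every case, and Theorem \ref{thm3} applies.

If $\theta/\rho\equiv C$, then $\gamma$ is a positive constant. The upper bound on $\theta$ in Theorem \ref{thm2} is then the condition $d^k/n\ll\gamma$, and the lower bounds on $\theta$ in both theorems are the conditions \eqref{eq_cases}. Each of the latter implies $d\geq n^{1/(2k+1)}$, so $\varepsilon\to0$. The previous paragraph therefore applies for large $n$.
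\end{proof}

\appendix
\section{Equivalent formulations of the rates}\label{sec_appendix}
Since $d\asymp n\theta$, we have $\gamma\asymp((\theta-\rho)/\theta)^{2k+1}$. A condition $\theta-\rho\gg X$ is thus equivalent to $\gamma\gg(X/\theta)^{2k+1}$. The terms of Theorem \ref{thm2} give the following values.
\[
\begin{array}{|l|l|l|}\hline
X&(X/\theta)^{2k+1}&\text{order}\\\hline
\text{first summand of }C_1&\theta^kn^{k-1}&d^k/n\\
\text{second summand of }C_1&\theta^{-\frac12}n^{-\frac12}L^{\frac12}&\varepsilon\\
C_2^\circ&\theta^{-k-1}n^{-k}&z\\
C_2&\theta^{-k-\frac32}n^{-k-\frac12}L^{\frac12}&z\varepsilon\\
C_2^+&\theta^{-k-\frac12}n^{-k}L^{\frac12}&\sqrt{L/\mu}\\\hline
\end{array}
\]
The terms $n^{-\frac16}\theta^{\frac56}L^{\frac16}$, $n^{-\frac13}\theta^{\frac13}$ and $n^{-\frac13}\theta^{\frac12}L^{\frac16}$ of Theorem \ref{thm1} are the second, third and fifth rows at $k=1$. The bounds on $\theta$ for $\theta/\rho\equiv C$ are obtained by solving $(X/\theta)^{2k+1}\ll1$ for $\theta$ in the first row and in the last three rows.

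\end{document}
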